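# The Minimax Risk of Data Averaging for a Misspecified Large Scale Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Data averaging replaces $N$ observations on $p$ covariates by a few group means. For standard normal covariates and errors independent of them, Wang, Ouyang, Yu and Xu showed that $2p$ groups give the mean squared error $R_0=p^2\sigma^2/(2N\log p)$. We ask what can be achieved when the errors are only uncorrelated with the covariates, so that the target is the best linear predictor. The answer is a staircase of odd squares. With $2p$ groups, or any larger number of order $p$, the minimax risk is asymptotically $R_0$ for $N$ between $p^2$ and $p^4$, then $9R_0$ between $p^4$ and $p^6$, then $25R_0$ between $p^6$ and $p^8$, and so on. The lower bound covers all groupings and weights chosen from the covariates, and all estimators. It is attained in $O(Np+p^3)$ time by unweighted groups placed at Chebyshev nodes. Multiplying the number of groups by a power of $\log p$ removes the penalty. If $p$ is fixed and $N\to\infty$, no method with $2p$ groups retains the gain of $\log p$.

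## 1 Introduction

Linear regression is often applied to data whose regression function is not linear. Let $\{Z_i,y_i\}_{i=1}^N$ be i.i.d. copies of $(Z,y)\in\mathbb R^p\times\mathbb R$, and put $X=(1,Z^\top)^\top$. If second moments exist, one can always write

$$y=X^\top\boldsymbol\beta+\varepsilon,\qquad \mathrm E(X\varepsilon)=\mathbf 0. \tag{1}$$

The vector $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top)^\top$ defines the best linear predictor. Least squares estimates it consistently, whether it is applied to the full data or to a uniform subsample.

For very large $N$, Wang et al. [2023] proposed to fit the model to $2p$ group means. They form two groups from the extreme values of each covariate, adapting the selection rule of Wang et al. [2019] and extending the estimator of Barton and Casley [1958]. The cost is $O(Np+p^3)$. Suppose that $Z\sim\mathcal N(\mathbf 0,\mathbf I_p)$, that $\varepsilon$ is independent of $Z$ with variance $\sigma^2$, that $p\to\infty$, and that $p^3(\log p)^4\log N/N\to0$. Their Theorem 3 then gives the conditional mean squared error $(1+o_P(1))R_0$, where

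$$R_0=\frac{p^2\sigma^2}{2N\log p}.$$

The factor $\log p$ is the advantage of averaging over sampling methods of the same cost.

Their argument uses more than (1), because an error that is uncorrelated with $Z$ need not have mean zero within a group. For example, when $p=1$ the slope estimate converges to $\mathrm E\{y\operatorname{sign}(Z)\}/\mathrm E|Z|$. For $y=Z^3-3Z$ this limit is $-1$, although $\beta_1=0$. It is therefore natural to ask how much of the logarithmic advantage survives under (1) alone, if the groups are chosen as well as possible.

We determine the answer, including the constant. Let $\log N/\log p\to\alpha>2$, where $\alpha$ is not an even integer, and let $\ell$ be the largest odd integer below $\alpha-1$. Then the minimax risk with $2p$ groups is $(1+o(1))\ell^2R_0$. Table 1 lists this and the accompanying results.

**Table 1:** Asymptotic minimax risk under (1) with $k$ groups. The first four rows are attained in $O(Np+p^3)$ time.

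| Number of groups | Sample size | Minimax risk |
|---|---|---|
| $2p\le k=O(p)$ | $2<\alpha<4$ | $R_0$ |
| $2p\le k=O(p)$ | $4<\alpha<6$ | $9R_0$ |
| $2p\le k=O(p)$ | $\ell+1<\alpha<\ell+3$, $\ell$ odd | $\ell^2R_0$ |
| $k=p(\log p)^{C(\alpha)}$ | any $\alpha>2$ | $R_0$ |
| $k=2p$ | $p$ fixed, $N\to\infty$ | at least $p^2\sigma^2/(56N)$ |

Regression on grouped data goes back to Wald [1940] and Prais and Aitchison [1954]. Javanmard et al. [2024] and Agarwal et al. [2024] study how to choose the groups when the model is correctly specified. Protection against an unknown departure from linearity is a classical subject in experimental design; see Box and Draper [1959], Huber [1975] and, for randomized designs, Waite and Woods [2022]. Dereziński et al. [2019], Meng et al. [2020] and Kong et al. [2026] treat the corresponding problem for subsampling. Those methods select individual observations. We know of no earlier minimax theory for averaged data under (1).

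The closest method that does apply under (1) comes from unbiased vector quantization. The cross-polytope scheme of Gandikota et al. [2019] rounds a vector at random to one of $2p$ points. Used as a grouping rule, it gives a risk of order $p^2/N$. We borrow this rounding step, and gain a factor of order $\log p$ by removing the bias only in low polynomial degrees. We also use the randomized Hadamard transform of Ailon and Chazelle [2009], whose role in quantization has recently been analysed by Ben-Basat et al. [2026] and Feng et al. [2026]. Chebyshev nodes are classical for estimating a coefficient of a univariate polynomial [Studden, 1968]. A different staircase in $\log N/\log p$, also caused by the dimensions of polynomial spaces, occurs in kernel regression [Ghorbani et al., 2021].

Section 2 states the lower bounds. Section 3 constructs estimators that attain them, and Section 4 concludes. All proofs are in Section 5.

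We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the norm under the standard normal law. The normal density is $\varphi$. The monic Hermite polynomials for this law are $H_m$, and $\mathsf T_\ell$ is the Chebyshev polynomial of the first kind. The covariate matrix is $\mathbf Z$. The following assumption is in force throughout.

**Assumption 1** *The law of $(Z,y)$ belongs to the class $\mathscr P$ of laws satisfying (1) with $Z\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $\mathrm E\varepsilon^2\le\sigma^2$ and $\|\boldsymbol\beta\|\le1$. Here $\sigma>0$ is a constant.*

Any other fixed bound on $\|\boldsymbol\beta\|$ leads to the same results.

## 2 Risk bounds for averaged data

A *$k$-group method* chooses disjoint sets $\mathscr I_1,\dots,\mathscr I_k\subset\{1,\dots,N\}$ and real weights $w_1,\dots,w_N$. They may depend on $\mathbf Z$ and on an independent random variable $U$. The estimate may be any function of $\mathbf Z$, $U$ and the $k$ sums $\sum_{i\in\mathscr I_j}w_iy_i$. This includes every response-independent sketch of size $k$ with at most one nonzero entry per observation. Define

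$$R(N,p,k)=\inf\ \sup_{\mathscr P}\ \mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2,$$

where the infimum is over all $k$-group methods, regardless of computing time.

**Theorem 1** *Suppose $p\to\infty$ and $\log N/\log p\to\alpha\in(2,\infty)$.*

*(i) If $k=O(p)$ and $\ell$ is a positive odd integer with $\ell+1<\alpha$, then $R(N,p,k)\ge(1-o(1))\ell^2R_0$.*

*(ii) If $k\le p^{1+o(1)}$, then $R(N,p,k)\ge(1-o(1))R_0$.*

The laws used in the proof are mild. They have independent normal noise and a polynomial regression function of degree at most $\ell$, whose nonlinear part has an arbitrarily small fixed norm.

The factor $\ell$ comes from the identity $|\mathsf T_\ell'(0)|=\ell$. The main difficulty is that the directions associated with different groups can be linearly dependent, so their biases might cancel. Lemma 1 shows that such cancellation cannot help when $k=O(p)$.

The next theorem concerns sample sizes beyond the polynomial range.

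**Theorem 2** *For fixed $k\ge p\ge1$,*

$$\liminf_{N\to\infty}N\,R(N,p,k)\ge\frac{p^2\sigma^2}{16\log(16k/p)}.$$

In this limit $\log(k/p)$ takes the place of $\log p$. For $k=2p$ the right side exceeds $p^2\sigma^2/56$.

## 3 An estimator via Chebyshev grouping

### 3.1 Methodology

We begin with a heuristic. Suppose that a pair of opposite groups is defined along each of $p$ random orthogonal directions. The even part of the regression function cancels when the two groups are subtracted. A component of odd degree $m\ge3$ lies in a space of dimension about $p^m$, so it contributes a total squared bias of about $p^{1-m}$. This exceeds $R_0$ when $\alpha>m+1$. Each pair should therefore be orthogonal to $H_3,\dots,H_\ell$, and otherwise as widely separated as possible.

**The profile.** Fix a positive odd integer $\ell$. Put $t=\sqrt{2\log p}-2$ and $x_n=\cos(n\pi/\ell)$ for $n=0,\dots,\ell$. Define

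$$g(x)=\frac1{\varphi(x)}\sum_{n=0}^{\ell}\nu_n\mathbf 1\{|x-tx_n|\le1/2\},\qquad g_m=\int gH_m\varphi,\qquad \gamma=\int|g|\varphi .$$

The coefficients $\nu_n$ are determined by the linear equations

$$g_m=\mathbf 1\{m=1\},\qquad m=0,\dots,\ell. \tag{2}$$

For large $p$ these equations have a unique solution, and $\gamma\sim\ell/t$ (Lemma 3).

The positive and negative parts of $g\varphi$ describe the two groups of a pair. For $\ell=1$ the groups lie near $\pm t$, as in Wang et al. [2023]. For $\ell=3$, eight ninths of the positive group lie near $t/2$, and one ninth lies near the opposite extreme $-t$. Its mean is about $t/3$, which accounts for the factor $9$.

**Directions and scores.** Let $q$ be the largest power of two not exceeding $p/\log p$. Split the coordinates into full blocks of size $q$ and one leftover block of smaller size.

In a full block, take as directions $u_j$ the rows of the normalized Walsh–Hadamard matrix, after multiplying its columns by independent random signs. Pad them with zeros to length $p$. With $M=2\ell+6$, give $u_j$ the score

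$$s_j(z)=g(u_j^\top z)+\sum_{m=\ell+2}^{M}g_m\Big\{e_m(u_j\circ z)-\frac{H_m(u_j^\top z)}{m!}\Big\}. \tag{3}$$

Here $e_m$ is the $m$th elementary symmetric polynomial and $\circ$ is the entrywise product. The sum in (3) is a small correction. It allows random signs to replace a uniformly random rotation, which would be too expensive.

In the leftover block, take the coordinate vectors as directions and put $s_j(z)=z_j$.

Give each full block $\mathscr B$ the capacity $\kappa_{\mathscr B}=q\gamma(1+1/\log p)$, and give the leftover block the capacity $q$. Let $\kappa$ be the sum of the capacities.

> **Algorithm 1: Chebyshev averaging**
>
> **Input:** the observations, and the directions, scores and capacities above.
>
> 1. For $i=1,\dots,N$, independently:
>    - Draw a block $\mathscr B$ with probability $\kappa_{\mathscr B}/\kappa$, and compute its scores $s_j(Z_i)$.
>    - If $\sum_{j\in\mathscr B}|s_j(Z_i)|\le\kappa_{\mathscr B}$, select at most one $j\in\mathscr B$, each with probability $|s_j(Z_i)|/\kappa_{\mathscr B}$. Put $i$ in $\mathscr R_j$ if the selected score is positive, and in $\mathscr L_j$ if it is negative.
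>    - If $i$ is still unassigned, put it in a uniformly random group.
> 2. Set $\psi_i=\kappa u_j$ for $i\in\mathscr R_j$ and $\psi_i=-\kappa u_j$ for $i\in\mathscr L_j$. Put $\Psi_i=(1,\psi_i^\top)^\top$.
> 3. Solve $\sum_i\Psi_i(y_i-X_i^\top b)=\mathbf 0$, taking $b=\mathbf 0$ if the system is singular.
>
> **Output:** the projection $\hat{\boldsymbol\beta}_{\mathrm C}$ of $b$ onto the unit ball.

Since $\Psi_i$ is constant within groups, step 3 uses only the $2p$ unweighted group means and the group sizes.

We now count the operations. Newton's identities express the polynomials $e_m(u_j\circ z)$ through the power sums of $u_j\circ z$ of orders up to $M$. Within a block, the even power sums do not depend on $j$, and each odd one is obtained for all $j$ by one fast Hadamard transform. An observation thus costs $O(q\log q)=O(p)$ operations. Including the group sums and the final system, the total is $O(Np+p^3)$.

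### 3.2 Asymptotic results

**Theorem 3** *Let $\ell$ be a positive odd integer. Suppose $p\to\infty$ and $\log N/\log p\to\alpha\in(2,\ell+3)$. Then*

$$\sup_{\mathscr P}\mathrm E\|\hat{\boldsymbol\beta}_{\mathrm C}-\boldsymbol\beta\|^2\le(1+o(1))\ell^2R_0.$$

Theorems 1 and 3 together give the main result.

**Corollary 1** *Let $\ell$ be a positive odd integer. Suppose $p\to\infty$, $\log N/\log p\to\alpha\in(\ell+1,\ell+3)$ and $2p\le k=O(p)$. Then*

$$R(N,p,k)=(1+o(1))\,\frac{\ell^2p^2\sigma^2}{2N\log p},$$

*and Algorithm 1 attains this risk.*

**Remark 1** *For $2<\alpha<4$, the constant of Wang et al. [2023] is attainable with no assumption on the form of the regression function. For $\alpha>4$ it is not attainable with $O(p)$ groups. Their order $p^2/(N\log p)$ remains attainable for every finite $\alpha>2$.*

By Corollary 1, a constant factor more groups does not reduce the risk. A power of $\log p$ does.

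**Theorem 4** *Suppose $p\to\infty$ and $\log N/\log p\to\alpha\in(2,\infty)$. There are a constant $C(\alpha)$ and a method with at most $p(\log p)^{C(\alpha)}$ unweighted groups which runs in $O(Np+p^3)$ time and has maximum risk $(1+o(1))R_0$ over $\mathscr P$.*

This is optimal by Theorem 1(ii). The method averages over many random bases, which makes the low-degree bias small. It then uses a vanishing fraction of the observations to cancel what remains.

## 4 Conclusion

We have found the minimax risk of data averaging when the errors are only uncorrelated with standard normal covariates. With $O(p)$ groups, the cost of misspecification is an odd square that jumps whenever $\log N/\log p$ passes an even integer. The optimal method has the same order of computing time as the original averaging algorithm.

The results are asymptotic, the error terms in our bounds decay slowly in $p$, and we make no claim about performance in small dimensions. Three cases remain open: the transitions at even $\alpha$, numbers of groups between those of Corollary 1 and Theorem 4, and non-normal covariates.

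## 5 Supplementary Material

A quantity is called *negligible* if it is $O(p^{-a})$ for every $a>0$. We use the following standard facts.

- **(F1)** A polynomial $f$ of degree at most $m$ satisfies $\Pr(|f(Z)|>x\|f\|_{L^2})\le C_m\exp(-c_mx^{2/m})$ [Janson, 1997, Chapter 6].
- **(F2)** If $\Pr(Z\in\mathscr A)\ge1/2$, then $\Pr\{\operatorname{dist}(Z,\mathscr A)>x\}\le e^{-x^2/2}$, by Gaussian isoperimetry.
- **(F3)** Let $Y_i$ be i.i.d. $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\mathrm EY_iY_i^\top\|,\|\mathrm EY_i^\top Y_i\|\le v$. Then $\Pr(\|N^{-1}\sum_iY_i-\mathrm EY_1\|>x)\le2d\exp\{-cNx^2/(v+bx)\}$ [Tropp, 2012].
- **(F4)** For any vectors $a_j$, $\Pr(\max_j|a_j^\top Z|\le b)\ge\prod_j\Pr(|a_j^\top Z|\le b)$ [Šidák, 1967]. Also, $\mathrm E\operatorname{dist}(Z,\mathscr A)^2\le-2\log\Pr(Z\in\mathscr A)$ [Talagrand, 1996].

### 5.1 Two lemmas on polynomials

Let $\mathscr F_\ell$ be the space of polynomials $f(\theta)=\sum_{m=1}^\ell\langle A_m,\theta^{\otimes m}\rangle$ on $\mathbb R^p$, where the tensors $A_m$ are symmetric. Its dimension $D$ is at most $(p+1)^\ell$. Put

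$$\|f\|_2^2=\sum_m\|A_m\|_F^2,\qquad \|f\|_\infty=\sup_{\|\theta\|\le1}|f(\theta)|.$$

Let $h(z)\in\mathbb R^D$ list the orthonormal multivariate Hermite polynomials of degrees $1,\dots,\ell$.

**Lemma 1** *For odd $\ell$, $C_0\ge1$ and $\epsilon\in(0,1/2)$, there is a constant $K$ with the following property. Let $k\le C_0p$, let $a_1,\dots,a_k\in\mathbb R^p$ be unit vectors, and let $\pi_j\ge0$ satisfy $\sum_j\pi_j\le1$. Then some map $F:\mathbb R^p\to\mathbb R^p$ with coordinates in $\mathscr F_\ell$ satisfies*

$$\operatorname{tr}\nabla F(0)\ge(1-2\epsilon)p,\qquad \sup_{\|a\|=1}\|a^\top F\|_2\le K,\qquad \Big(\sum_j\pi_j\|a_j^\top F\|_\infty^2\Big)^{1/2}\le\frac1\ell+\epsilon .$$

**Proof.** Put $B=C_0/\epsilon$. Consider the span of the $a_j$ with $\pi_j>1/(\epsilon p)$ and of the eigenvectors of $\sum_ja_ja_j^\top$ with eigenvalue above $B$. It has dimension at most $2\epsilon p$. Let $\Pi$ be the projection onto its orthogonal complement.

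Our map will take values in the range of $\Pi$, so we may replace $a_j$ by $\Pi a_j$. Then $\|a_j\|\le1$, $\sum_ja_ja_j^\top\preceq B\mathbf I$, and $\pi_j\le B/k$ whenever $a_j\ne0$.

Fix a small $\lambda\in(0,1)$. Constants in $O(\cdot)$ depend only on $\ell$ and $B$.

*Step 1: separation of scales.* Let $\Gamma=(a_i^\top a_j)_{i,j}$. Each row has squared norm at most $B$. Given $0<\eta'<\eta\le1$, write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$. The three terms keep the entries whose absolute values lie in $(\eta,1]$, $(\eta',\eta]$ and $[0,\eta']$, respectively.

Below, $K_\eta$ is a single sufficiently large constant depending only on $(\ell,B,\lambda,\eta)$. Take $\eta'=\min(\eta/2,\lambda/K_\eta)$. Iterating $\eta\mapsto\eta'$ from $\eta=1$ produces disjoint intervals $(\eta',\eta]$. Since $\|\Gamma\|_F^2\le Bk$, one of the first $\lceil B\lambda^{-4}\rceil$ intervals satisfies

$$\|\Gamma_2\|_F^2\le\lambda^4k .$$

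Fix that interval. Its endpoint $\eta$ belongs to a finite set determined by $(\ell,B,\lambda)$.

Join $i$ and $j$ by an edge if $|\Gamma_{ij}|>\eta$. The degrees of this graph are at most $B/\eta^2$. The absolute row sums of $\Gamma_1$, and hence its norm, are at most $B/\eta$.

*Step 2: approximate dual vectors.* Approximate $x/(x^2+\lambda^2)$ uniformly on $[-B/\eta,B/\eta]$ by a polynomial $u$, and put $\rho(x)=1-xu(x)$. For a close enough approximation,

$$|u(x)|\le1/\lambda,\qquad \rho(x)^2\le2,\qquad |x|\rho(x)^2\le\lambda$$

on this interval. Define

$$b_i=\sum_nu(\Gamma_1)_{in}a_n,\qquad d_j=a_j-\sum_i(\Gamma_1)_{ji}b_i=\sum_n\rho(\Gamma_1)_{jn}a_n .$$

Then $\sum_ib_ib_i^\top\preceq B\lambda^{-2}\mathbf I$. The absolute row sums of $\rho(\Gamma_1)^2$ are at most $K_\eta$. Treating $\Gamma_1,\Gamma_2,\Gamma_3$ in turn gives

$$\sum_j\|d_j\|^2=\operatorname{tr}\{\rho(\Gamma_1)^2\Gamma\}\le\lambda k+2\sqrt k\,\|\Gamma_2\|_F+K_\eta\eta'k\le4\lambda k. \tag{4}$$

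*Step 3: slowly varying quadratic forms.* Using graph distance, put

$$S_j=\sum_i\{1-\lambda^3\eta\operatorname{dist}(i,j)\}_+\,a_ia_i^\top,\qquad Q_j=\mathbf I-\lambda(S_j+\lambda\mathbf I)^{-1}.$$

Since $S_j\succeq a_ja_j^\top$,

$$a_ja_j^\top/(1+\lambda)\preceq Q_j\preceq\mathbf I. \tag{5}$$

For adjacent $i$ and $j$ we have $\|S_i-S_j\|\le B\lambda^3\eta$, so the resolvent identity gives $\|Q_i-Q_j\|\le B\lambda^2\eta$. Moreover, $Q_j\preceq S_j/\lambda$ and the graph has bounded degree. Hence $\operatorname{tr}Q_j$ and $\|\sum_jQ_j\|$ are bounded in terms of $(B,\lambda,\eta)$.

*Step 4: the map.* Define the polynomial $r$ by $\mathsf T_\ell(x)/\mathsf T_\ell'(0)=x\{1+r(x^2)\}$, so that $r(0)=0$. Put

$$r_i=r(\theta^\top Q_i\theta),\qquad c_i=r_i\,b_i^\top\theta,\qquad F(\theta)=\Pi\theta+\sum_ic_ia_i .$$

The degree of $F$ is at most $\ell$, and $\nabla F(0)=\Pi$. This proves the first claim.

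For $n\ge1$, the tensor of degree $2n+1$ in $a^\top F$ is a fixed multiple of the symmetrization of $\sum_i(a^\top a_i)\,b_i\otimes Q_i^{\otimes n}$. The squared Frobenius norm of this sum is at most

$$B\lambda^{-2}\sum_i(a^\top a_i)^2\|Q_i\|_F^{2n}\le B^2\lambda^{-2}\max_i(\operatorname{tr}Q_i)^{2n}.$$

This proves the second claim.

For the third claim, let $\|\theta\|\le1$ and $c=(c_i)_i$. Then $\|c\|=O(1/\lambda)$. Since $r_i=O(\theta^\top Q_i\theta)$, we also have $\sum_i|c_i|\le K_\eta$. Now

$$a_j^\top F(\theta)=(1+r_j)a_j^\top\theta-r_jd_j^\top\theta+\sum_i(\Gamma_1)_{ji}(r_i-r_j)b_i^\top\theta+(\Gamma_2c)_j+(\Gamma_3c)_j .$$

By (5), the absolute value of the first term is at most

$$\sqrt{1+\lambda}\,\big|\mathsf T_\ell\big(\sqrt{\theta^\top Q_j\theta}\,\big)\big|/\ell\le\sqrt{1+\lambda}/\ell.$$

The second term is $O(\|d_j\|)$. The third is $O(\eta^{-1}\cdot\lambda^2\eta\cdot\lambda^{-1})=O(\lambda)$. The fourth is $O(\|(\Gamma_2)_{j,:}\|/\lambda)$, and the fifth is bounded by $\eta'K_\eta\le\lambda$.

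Together with (4), this gives $\|a_j^\top F\|_\infty\le1/\ell+\delta_j$ with $\sum_j\delta_j^2=O(\lambda k)$. Therefore $\sum_{j:a_j\ne0}\pi_j\delta_j^2=O(\lambda)$. Taking $\lambda$ small completes the proof. ∎

For the next lemma, fix $\epsilon>0$ and put $t_*=\sqrt{2(1+\epsilon)\log p}$. Let $H^{(m)}(z)=\mathrm E(z+\mathrm iZ)^{\otimes m}$ be the Hermite tensor. For $f\in\mathscr F_\ell$, define

$$f^\sharp(z)=\sum_mt_*^{-m}\langle A_m,H^{(m)}(z)\rangle.$$

For symmetric $A$, we have $\mathrm E\langle A,H^{(m)}(Z)\rangle^2=m!\|A\|_F^2$. Hence $f^\sharp=\xi^\top h$ with $\|\xi\|\le\sqrt{\ell!}\,\|f\|_2/t_*$.

**Lemma 2** *Suppose $\log N/\log p\to\alpha\in(\ell+1,\infty)$. There are constants $C,c>0$ such that, with probability tending to one, all $f\in\mathscr F_\ell$ and all $\mathscr I\subset\{1,\dots,N\}$ satisfy*

$$\Big\{\frac1N\sum_{i\in\mathscr I}f^\sharp(Z_i)^2\Big\}^{1/2}\le\Big(\frac{|\mathscr I|}N\Big)^{1/2}\Big(\|f\|_\infty+\frac{C\|f\|_2}{t_*}\Big)+p^{-1/2-c}\|f\|_2 .$$

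**Proof.** Assume $\|f\|_2=1$. We first use the isoperimetric argument of Ledoux [1990]. By the binomial formula,

$$f^\sharp(z+t_*\theta)-f(\theta)=\sum_{m=1}^\ell\sum_{n=1}^m\binom mn t_*^{-n}\langle A_m,H^{(n)}(z)\otimes\theta^{\otimes(m-n)}\rangle .$$

The contraction of $A_m$ with $H^{(n)}(Z)$ has expected squared Frobenius norm $n!\|A_m\|_F^2$. So, for $z$ in a set of probability at least $1/2$, the right side is bounded by $C_1/t_*$ for all $\|\theta\|\le1$. By (F2),

$$\Pr\{|f^\sharp(Z)|>\|f\|_\infty+C_1/t_*\}\le p^{-1-\epsilon}. \tag{6}$$

By (F1), there is $\Lambda=O((\log N)^{\ell/2})$ with $\Pr\{|\xi^\top h(Z)|>\Lambda\|\xi\|\}\le N^{-5}$ for each $\xi$. In particular, with probability tending to one, all the vectors $h_i=h(Z_i)$ have norm at most $L=\Lambda\sqrt D$.

Take a $1/N$-net of $\{\|f\|_2=1\}$ with at most $(3N)^D$ points. For a net point, the probability that more than $n$ observations exceed the threshold in (6) is at most $\exp(2Np^{-1-\epsilon}-n)$. Passing to the nearest net point changes $f^\sharp(Z_i)$ and $\|f\|_\infty$ by $o(1/t_*)$. Call $i$ *exceptional* for $f$ if $|f^\sharp(Z_i)|>\|f\|_\infty+2C_1/t_*$. With probability tending to one, every $f$ then has at most

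$$n_0=2Np^{-1-\epsilon}+2D\log(3N)$$

exceptional indices.

To bound the values at these indices, we use a sample compression argument based on the perceptron bound of Novikoff [1962]. Consider the following event. For every $n\ge1$ and every signed sum $v$ of $n$ of the $h_i$, with repetitions allowed, fewer than $n$ of the unused indices satisfy $|v^\top h_i|>\Lambda\|v\|$. This event fails with probability at most $\sum_{n\ge1}(2N)^nN^nN^{-5n}=o(1)$.

On this event, let $\|\xi\|\le1$ and $x\ge3\Lambda$, and suppose $\mathscr J=\{i:|\xi^\top h_i|\ge x\}$ is nonempty. Change signs so that $\xi^\top h_i\ge x$ on $\mathscr J$. Start from $v=0$. While some $i\in\mathscr J$ has $v^\top h_i\le L^2$, add $h_i$ to $v$. After $n$ steps, $nx\le\|v\|\le\sqrt{3n}\,L$. The process therefore stops with $n\le3L^2/x^2$ and $\|v\|\le3L^2/x$. At that point every $i\in\mathscr J$ has $v^\top h_i>L^2\ge\Lambda\|v\|$. Hence $|\mathscr J|\le2n\le6L^2/x^2$.

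It follows that the $n$th largest of the values $f^\sharp(Z_i)^2$ is at most $\max(9\Lambda^2,6L^2/n)$. Their sum over the exceptional indices is at most

$$9\Lambda^2n_0+6L^2(1+\log N)\le Np^{o(1)}(p^{-1-\epsilon}+p^{\ell-\alpha})\le Np^{-1-2c}$$

for some $c>0$. Splitting $\mathscr I$ into exceptional and other indices proves the lemma. ∎

### 5.2 Proofs of Theorems 1 and 2

**A Bayesian reduction.** This step is valid for any degree $\ell\ge1$. Fix $0<\delta<\min(1,\sigma)$ and put $\sigma_0^2=\sigma^2-\delta^2$. Draw $\xi\sim\mathcal N(\mathbf 0,\omega^2\mathbf I_D)$, and let $y$ be $\xi^\top h(Z)$ plus independent $\mathcal N(0,\sigma_0^2)$ noise. Then $\boldsymbol\beta_1=\mathrm E\{Zh(Z)^\top\}\xi$, and the law belongs to $\mathscr P$ whenever $\|\xi\|\le\delta$.

Fix a $k$-group method. We may assume that its estimate lies in the unit ball. Given $(\mathbf Z,U)$, the vector $\xi$ and the group sums are jointly normal and centred. So the posterior mean of $\boldsymbol\beta_1$ has the form $N^{-1}\sum_i\psi_iy_i$, where $\psi_i=v_ia_j$ for $i\in\mathscr I_j$, with scalars $v_i$ and unit vectors $a_j$. For unassigned $i$, $\psi_i=0$. Its conditional Bayes risk is

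$$R_{\rm post}=\frac{\sigma_0^2V}{N}+\omega^2\|\Delta\|_F^2,$$

where

$$V=\frac1N\sum_i\|\psi_i\|^2,\qquad \Delta=\frac1N\sum_i\psi_ih(Z_i)^\top-\mathrm E\{Zh(Z)^\top\}.$$

The maximum risk of the method is therefore at least

$$\mathrm ER_{\rm post}-\mathrm E\big[(1+\|\xi\|)^2\mathbf 1\{\|\xi\|>\delta\}\big]. \tag{7}$$

By the Cauchy–Schwarz inequality, every map $G:\mathbb R^p\to\mathbb R^p$ with coordinates in the span of $h$ satisfies

$$\mathrm E\{Z^\top G(Z)\}\le\frac1N\sum_i\psi_i^\top G(Z_i)+\|\Delta\|_F\|G\|_{L^2}. \tag{8}$$

Here the expectation is over a fresh $Z$, so $G$ may depend on $(\mathbf Z,U)$.

**Proof of Theorem 1.** Take $\omega^2=\delta^2/(2D)$. The last term in (7) is then exponentially small in $p$.

For (i), work on the event of Lemma 2, and suppose $R_{\rm post}\le\ell^2R_0$. Then $\|\Delta\|_F^2=O(p^{\ell+2}/N)=o(p)$. Apply Lemma 1 with $\pi_j=|\mathscr I_j|/N$, and take $G=F^\sharp$ coordinatewise. We have

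$$\mathrm E\{Z^\top G(Z)\}=\frac{\operatorname{tr}\nabla F(0)}{t_*}\ge\frac{(1-2\epsilon)p}{t_*},\qquad \|G\|_{L^2}=O\Big(\frac{\sqrt p}{t_*}\Big).$$

Apply Lemma 2 to $a_j^\top F$ and $\mathscr I_j$ for each $j$. The Cauchy–Schwarz and Minkowski inequalities give

$$\frac1N\sum_i\psi_i^\top G(Z_i)\le\sqrt V\Big(\frac1\ell+\epsilon+\frac{CK}{t_*}+K\sqrt k\,p^{-1/2-c}\Big). \tag{9}$$

The last two terms in the parentheses tend to zero. By (8),

$$\sqrt V\ge\frac{1-2\epsilon-o(1)}{1/\ell+\epsilon}\cdot\frac p{t_*}.$$

Thus, with probability tending to one, either $R_{\rm post}>\ell^2R_0$ or

$$R_{\rm post}\ge\Big(\frac{1-2\epsilon-o(1)}{1/\ell+\epsilon}\Big)^2\frac{p^2\sigma_0^2}{2(1+\epsilon)N\log p}.$$

All bounds are uniform over methods. Insert this in (7), and then let $\epsilon,\delta\to0$.

For (ii), use the same argument with $\ell=1$, $F(\theta)=\theta$ and $K=1$. The last term in (9) still vanishes when $k\le p^{1+o(1)}$. ∎

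**Proof of Theorem 2.** Use the reduction with degree $\ell=p$ and $\omega^2=N^{-1/2}$. The last term in (7) is $o(1/N)$. It suffices to consider outcomes with $R_{\rm post}\le p^2\sigma^2/N$, and on these $\|\Delta\|_F\to0$.

Let $b^2=2\log(16k/p)$, and let $F$ be the Euclidean projection onto $\mathscr A=\{x:\max_j|a_j^\top x|\le b\}$. By (F4),

$$\Pr(Z\in\mathscr A)\ge\{1-p/(16k)\}^k\ge e^{-p/8},\qquad \mathrm E\|Z-F(Z)\|^2\le p/4.$$

Hence $\mathrm E\{Z^\top F(Z)\}\ge p/2$.

The map $F$ is odd and 1-Lipschitz. Let $G$ be its Hermite expansion truncated at degree $p$. Then $\mathrm E\{Z^\top G(Z)\}\ge p/2$, $\|G\|_{L^2}\le\sqrt p$, and

$$\|F-G\|_{L^2}^2\le\mathrm E\|\nabla F(Z)\|_F^2/(p+1)\le1 .$$

As $F$ ranges over all odd 1-Lipschitz maps, the functions $\|F-G\|^2$ have a common polynomial envelope and are uniformly Lipschitz on bounded sets. They therefore obey a uniform law of large numbers.

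Since $\psi_i^\top F(Z_i)\le b\|\psi_i\|$, inequality (8) gives $p/2-o(1)\le\sqrt V\,(b+1+o_P(1))$. Finally, $(b+1)^2\le2b^2$ because $b^2\ge2\log32$. So $V\ge p^2/(8b^2)-o_P(1)$. Use (7) and let $\delta\to0$. ∎

### 5.3 Proofs of Theorems 3 and 4

**Lemma 3** *For large $p$, the system (2) has a unique solution and $g$ is odd. Moreover, $\gamma=(1+o(1))\ell/t$, $\sup|g|\le pe^{-2\sqrt{\log p}}$, $\int g^2\varphi\le p$, and $g_m=O(t^{m-1})$ for each fixed $m$.*

**Proof.** Dividing the $m$th equation by $t^{m-1}$ gives $\sum_n(t\nu_n)\{x_n^m+o(1)\}=\mathbf 1\{m=1\}$. The limit is a nonsingular Vandermonde system. Hence the solution is unique, and $t\nu_n\to L_n'(0)$, where $L_n$ are the Lagrange polynomials of the nodes. Uniqueness and symmetry imply that $g$ is odd.

The polynomial $\Omega(x)=\prod_n(x-x_n)$ is even, so $L_n'(0)=-\Omega(0)/\{x_n^2\Omega'(x_n)\}$. These numbers alternate in sign. Since $\mathsf T_\ell(x_n)=(-1)^n$,

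$$\sum_n|L_n'(0)|=\Big|\sum_nL_n'(0)\mathsf T_\ell(x_n)\Big|=|\mathsf T_\ell'(0)|=\ell .$$

For large $p$ the intervals defining $g$ are disjoint, so $\gamma=\sum_n|\nu_n|\sim\ell/t$. The other claims follow from $\nu_n=O(1/t)$, $\sup|g|\le\gamma/\varphi(t+1/2)$ and $\int g^2\varphi\le\gamma\sup|g|$. ∎

Algorithm 1 can be run with any $d$ unit directions divided among blocks, and then produces $2d$ groups. Put $\Phi(z)=\sum_js_j(z)u_j$. We say that $z$ *overflows* if $\sum_{j\in\mathscr B}|s_j(z)|>\kappa_{\mathscr B}$ for some block.

**Lemma 4** *Let $\log N/\log p\to\alpha\in(2,\infty)$. Suppose the directions and scores are nonrandom and satisfy the following conditions.*

*(a) The probability that $Z$ overflows is negligible.*

*(b) $\mathrm E\{\Phi(Z)X^\top\}=(\mathbf 0,\mathbf I_p)$ and $\mathrm E\|\Phi(Z)\|^4\le p^{O(1)}$.*

*(c) $\kappa\le p$, $\sum_j\mathrm E|s_j(Z)|\,u_ju_j^\top\preceq\mathbf I$ and $\sum_ju_ju_j^\top\preceq(2d/p)\mathbf I$.*

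*Then, uniformly over $\mathscr P$,*

$$\mathrm E\|\hat{\boldsymbol\beta}_{\mathrm C}-\boldsymbol\beta\|^2\le(1+o(1))\Big[\frac{(1+\kappa^2)\sigma^2}N+2\|\mathrm E\{\Phi(Z)\varepsilon\}\|^2\Big].$$

**Proof.** The uniform assignment has mean zero, so $\mathrm E(\psi_i\mid Z_i,y_i)=\Phi(Z_i)$ unless $Z_i$ overflows. By (a), (b) and the Cauchy–Schwarz inequality, the difference between these two vectors has negligible $L^2$ norm. Thus $\mathrm E\Psi_iX_i^\top-\mathbf I$ and $\mathrm E\psi_i\varepsilon_i-\mathrm E\Phi(Z)\varepsilon$ are negligible.

By (c), $\mathrm E\psi_i\psi_i^\top\preceq(\kappa+2\kappa^2/p)\mathbf I\preceq3p\mathbf I$. Apply (F3) to $Y_i=\Psi_iX_i^\top\mathbf 1\{\|X_i\|^2\le2p\}$, with $b=O(p^{3/2})$ and $v=O(p^2)$. The truncation has an exponentially small effect. As $\alpha>2$,

$$\Big\|\frac1N\sum_i\Psi_iX_i^\top-\mathbf I\Big\|\le\frac1{\log p}$$

outside an event of negligible probability.

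On that exceptional event the loss is at most $4$. Otherwise it is at most $(1+o(1))\|N^{-1}\sum_i\Psi_i\varepsilon_i\|^2$, since projection cannot increase the distance to $\boldsymbol\beta$. Finally, $\|\Psi_i\|^2=1+\kappa^2$ and $\mathrm E\varepsilon_i=0$, so

$$\mathrm E\Big\|\frac1N\sum_i\Psi_i\varepsilon_i\Big\|^2\le\frac{(1+\kappa^2)\sigma^2}N+\|\mathrm E\psi_1\varepsilon_1\|^2 .$$

Negligible terms are $o(1/N)$, and the claim follows. ∎

**Proof of Theorem 3.** By Lemma 3 and $q\le p/\log p$, we have $\kappa=(1+o(1))\ell p/t$. The first term in Lemma 4 is therefore $(1+o(1))\ell^2R_0$. We check the conditions of that lemma uniformly in the random signs, and then average the bias over the signs.

For $u\in\{\pm q^{-1/2}\}^q$, the Hermite addition formula reads

$$\frac{H_m(u^\top z)}{m!}=\sum_{n_1+\dots+n_q=m}\ \prod_{i=1}^q\frac{u_i^{n_i}H_{n_i}(z_i)}{n_i!}. \tag{10}$$

The terms are orthogonal. The squared norm of a term is $1/m!$ times the probability that $m$ uniform draws from $\{1,\dots,q\}$ have counts $(n_1,\dots,n_q)$. The terms with all $n_i\le1$ sum to $e_m(u\circ z)$.

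A repeated draw has probability at most $m^2/q$. So the correction in (3) has $L^2$ norm at most $p^{-1/2+o(1)}$. By (F1), its absolute value exceeds $\gamma/(2\log p)$ with negligible probability.

Within a full block, the variables $|g(u_j^\top Z)|$ are independent with mean $\gamma$. The Chernoff bound gives

$$\Pr\Big\{\sum_{j\in\mathscr B}|g(u_j^\top Z)|>q\gamma\Big(1+\frac1{2\log p}\Big)\Big\}\le\exp\Big\{-\frac{q\gamma}{12(\log p)^2\sup|g|}\Big\}, \tag{11}$$

which is negligible by Lemma 3. The leftover block overflows with exponentially small probability, because $\mathrm E|z_j|<0.8$. This proves (a).

In a full block, (2), (3) and the oddness of $g$ give

$$s_j(z)=u_j^\top z+\sum_{m=\ell+2}^Mg_me_m(u_j\circ z)+g_{>M}(u_j^\top z),\qquad g_{>M}=\sum_{m>M}\frac{g_mH_m}{m!}. \tag{12}$$

The $u_j$ form an orthonormal basis, so (12) gives the identity in (b). The moment bound follows from (3) and (F1). Condition (c) holds because $\mathrm E|s_j(Z)|\le1$ for large $p$.

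It remains to bound $\|\mathrm E\Phi(Z)\varepsilon\|^2=\sum_j\{\mathrm Es_j(Z)\varepsilon\}^2$. The leftover block contributes zero by (1).

In a full block, write $u_j=\zeta/\sqrt q$, where $\zeta$ is uniform on $\{\pm1\}^q$. Then $s_j(z)-u_j^\top z=\chi(\zeta\circ z)$ for a fixed function $\chi$ of the block's coordinates. Decompose $\chi=\sum_S\chi_S$, where $\chi_S$ is odd in the coordinates in $S$ and even in the others. These components are orthogonal, and $\chi(\zeta\circ z)=\sum_S\zeta^S\chi_S(z)$ with $\zeta^S=\prod_{i\in S}\zeta_i$. By (1) and Bessel's inequality,

$$\mathrm E_\zeta\{\mathrm Es_j(Z)\varepsilon\}^2=\sum_S\{\mathrm E\chi_S(Z)\varepsilon\}^2\le\sigma^2\max_S\|\chi_S\|_{L^2}^2. \tag{13}$$

Let $P_m(S)$ be the probability that $S$ is the set of values drawn an odd number of times in $m$ uniform draws. Put $\bar\zeta=q^{-1}\sum_i\zeta_i$. Since $M$ is even, for $m>M$ we have

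$$P_m(S)=\mathrm E(\zeta^S\bar\zeta^{\,m})\le\mathrm E\bar\zeta^{\,M}=O(q^{-M/2}).$$

Now (10), (12) and $\sum_mg_m^2/m!\le p$ yield

$$\|\chi_S\|_{L^2}^2\le\max_{\ell+2\le m\le M}g_m^2q^{-m}+O(pq^{-M/2})\le p^{-\ell-2+o(1)}. \tag{14}$$

The expected squared bias is thus at most $p^{-\ell-1+o(1)}$. This is $o(R_0)$, because $R_0=p^{2-\alpha+o(1)}$ and $\alpha<\ell+3$. ∎

**Proof of Theorem 4.** Use the profile $g$ with $\ell=1$. Fix an even $M>2\alpha$, put $T=\lceil(\log p)^{3M+3}\rceil$, and let $q$ be the largest power of two not exceeding $p/(T\log p)$. Define the blocks, capacities and leftover scores as in Section 3.1.

In each full block, take $T$ independently signed Hadamard bases $\{u_{\tau j}\}_{j\le q}$, $\tau=1,\dots,T$. Give $u_{\tau j}$ the score $g(u_{\tau j}^\top z)/T$. Add the $q$ coordinate directions of the block, with scores $-\Xi_i(z)$, where

$$\Xi(z)=\frac1T\sum_{\tau,j}u_{\tau j}\sum_{m=3}^M\frac{g_m}{m!}H_m(u_{\tau j}^\top z).$$

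Algorithm 1 now has at most $2(T+1)p$ groups. Each observation needs $2T$ Hadamard transforms, at cost $O(Tq\log q)=O(p)$. Forming the final system from the group sums costs $O(Tqp^2)=O(p^3)$.

By Hoeffding's inequality, except with negligible probability, $|u_{\tau j}^\top u_{\tau'j'}|\le(\log p)/\sqrt q$ whenever $\tau\ne\tau'$. The loss is bounded, so we may restrict attention to such signs. For unit vectors $u$ and $u'$,

$$\mathrm E\{H_m(u^\top Z)H_m(u'^\top Z)\}=m!\,(u^\top u')^m.$$

Separating the terms with $\tau=\tau'$ from the others gives

$$\|\Xi_i\|_{L^2}^2=O(t^{2M-2})\Big\{\frac1T+\frac{(\log p)^3}{\sqrt q}\Big\}=O\big((\log p)^{-2M-4}\big).$$

By (F1), $|\Xi_i(Z)|\le(\log p)^{-2}\le\gamma/(2\log p)$ except with negligible probability. Together with (11) for each basis, this proves condition (a) of Lemma 4. Condition (c) follows from $\gamma+\max_i\mathrm E|\Xi_i(Z)|=o(1)$ and $d\ge(T+1)(p-q)$.

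On a full block, the correction cancels the degrees $3,\dots,M$ exactly:

$$\Phi(z)=z+\frac1T\sum_{\tau,j}u_{\tau j}\,g_{>M}(u_{\tau j}^\top z).$$

This gives the identity in (b), and the moment bound follows as before.

Apply Jensen's inequality over $\tau$, followed by the argument of (13) and (14) for $g_{>M}$ alone. The expected squared bias is $O(p^2q^{-M/2})$, which is $o(R_0)$ because $M>2\alpha$. Since $\kappa=(1+o(1))p/t$, Lemma 4 bounds the maximum risk by $(1+o(1))R_0$. Theorem 1(ii) gives the reverse inequality. ∎
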